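# The Exact Impact of Delays on Mirror Descent with Reused Gradients under Relative Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror descent minimizes many losses that have no Lipschitz gradient, provided they are smooth relative to a kernel. In an asynchronous network, the center can keep such a method running by reusing the last gradient of every absent client. Existing guarantees for this iteration restrict the kernel, for example by a triangle-type inequality that Burg's entropy violates. This paper determines what holds under relative smoothness alone. If the iteration does not overshoot on one scalar quadratic, then its last iterate satisfies the synchronous bound on every relatively smooth convex problem, with no term for delay or data heterogeneity. Unbounded delays, linear rates and nonconvex losses are also covered. For delays at most $\tau\ge1$ and relative smoothness constant $L$, the largest constant step size that guarantees convergence is exactly $\tau^\tau/((\tau+1)^{\tau+1}L)$. Every larger step admits a periodic orbit in the plane. A regularizer can be included at no cost by accumulating it. The usual proximal treatment, in contrast, can cycle at every positive step size with delay one.

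**Index Terms.** Asynchronous optimization, mirror descent, relative smoothness, gradient reuse, delay difference equations.

## I. Introduction

Many estimation problems on distributed data have losses whose gradients are not Lipschitz. Poisson regression and phase retrieval are standard examples. Relative smoothness handles them by comparing the loss with a convex kernel $h$ instead of a squared norm [2]–[5]. If a convex loss $F$ is $L$-smooth relative to $h$, synchronous mirror descent with step $\eta\le1/L$ satisfies

$$F(w^T)-F(u)\le \frac{D_h(u,w^0)}{\eta T}\tag{1}$$

for every $u$, where $D_h$ is the Bregman divergence of $h$. This bound needs neither strong convexity nor a Lipschitz gradient of $h$.

In a network, however, clients report late and at unequal rates. Hao et al. [1] study a rule, PSURDG, in which the center reuses the last gradient of each absent client. Their key observation is that reuse makes all clients participate equally, which decouples data heterogeneity from delay. They isolate the remaining effect of delay as an asynchronous error and express it through Bregman divergences of the local losses. Their analysis is Euclidean.

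This paper applies that idea to a different question: **does mirror descent with reused gradients converge under relative smoothness alone, and for which step sizes?** Delay analyses usually bound the distance from an old iterate to the current one by the steps in between. A general Bregman divergence admits no such bound. We use equal participation instead. Because every client appears in every round, the accumulated gradients define an upper model of the whole objective, and the gap between model and objective obeys a scalar delay inequality.

The contributions are as follows.

- We give a condition on the steps and delays, checkable online by one scalar recursion, under which (1) holds unchanged for every Legendre kernel (Theorem 1). Linear rates and a nonconvex guarantee follow from the same argument (Theorems 2 and 3).
- We show that the condition is sharp and obtain the exact step-size threshold for any client delay bounds (Theorem 4).
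- We show that the standard proximal version has no safe step size independent of the kernel, even for one half-plane constraint and delay one (Theorem 5). Accumulating the regularizer removes this failure.

## II. Related Work

In Euclidean space, gradient reuse is the incremental aggregated gradient method [7]. Its proximal version converges with steps of order $1/(L\tau)$ [8], [9], and Wu et al. [10] adapt the steps to the observed delays. Our online step rule is of their type. Agarwal and Duchi [11] analyze delayed mirror descent with a strongly convex kernel and Lipschitz gradients.

The closest works study the same iteration as ours. Aytekin et al. [12] assume that $D_h$ is bounded above and below by multiples of a squared norm. Zhang et al. [13] allow relative smoothness, but also assume an inequality of the form

$$D_h(z_k,z_0)\le c(k)\sum_{j<k}D_h(z_{j+1},z_j),\tag{2}$$

and their step size depends on $c$. This excludes Burg's entropy $h(z)=-\log z$. At the points $1,R,R^2$, the left side has order $R^2$ and the sum has order $R$. To our knowledge, it has been open whether such assumptions can be removed.

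Other methods avoid (2) by changing the iteration. Bregman Finito/MISO [17], which builds on [16], and the delay-tolerant method of [18] store a full mirror step for each client and average these steps. Their use of stored models motivates our upper model, but their results do not cover plain gradient reuse. Cheung, Cole and Tao [14] noted the lack of techniques for asynchronous mirror descent in the setting of market dynamics. Kolumbus et al. [15] treat asynchronous activation in that setting, without delays.

Three of our tools are established ones. Accumulating linear models and the regularizer is dual averaging [19], [20]. The constant $\tau^\tau/(\tau+1)^{\tau+1}$ and the associated scalar criteria come from the oscillation theory of delay equations [21]; we prove the forms that we need. Constructing examples by interpolating $f$ and $h-f$ separately follows Dragomir et al. [6], who also showed that (1) is tight.

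## III. The System Model of Asynchronous Mirror Descent

### A. The System Model

A center and $N$ clients minimize

$$F(w)=\sum_{i=1}^N f_i(w)+r(w),\qquad w\in\mathbb R^n .$$

Client weights are absorbed into the $f_i$, and the center knows the regularizer $r$. For a function $\varphi$ differentiable at $w$, write
$$D_\varphi(u,w)=\varphi(u)-\varphi(w)-\langle\nabla\varphi(w),u-w\rangle .$$

**Assumption 1 (Kernel and Regularizer).** The kernel $h$ is Legendre: it is closed and convex, it is differentiable and strictly convex on $\Omega=\operatorname{int}\operatorname{dom}h$, and $\partial h$ is empty outside $\Omega$. The function $r$ is proper, closed and convex, and $w^0\in\Omega\cap\operatorname{dom}r$. Each $f_i$ is finite on $\operatorname{dom}h$ and continuously differentiable on $\Omega$. The objective $F$ is bounded below on $X=\operatorname{dom}h\cap\operatorname{dom}r$.

**Assumption 2 (Relative Smoothness).** There are $L_i>0$ such that $D_{f_i}(u,w)\le L_iD_h(u,w)$ for all $u\in\operatorname{dom}h$ and $w\in\Omega$. We put $L=\sum_iL_i$.

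**Assumption 3 (Convexity).** $D_{f_i}(u,w)\ge0$ for all such $u,w$.

Nothing is assumed about the similarity of the local losses.

In round $t$, the center holds the gradient $\nabla f_i(w^{\sigma_i(t)})$ of client $i$, where $\sigma_i(t)=t-\tau_i(t)$ and $0\le\tau_i(t)\le t$. In particular, all clients report once at $w^0$. The delays are otherwise arbitrary. Our bounds hold along each realized sequence of delays, so the delays may depend on the iterates. We write $\sigma_i$ when the round is clear and put $\sigma(t)=\min_i\sigma_i(t)$.

The stored gradients define the model

$$\ell_t(w)=r(w)+\sum_i\Big[f_i(w^{\sigma_i})+\langle\nabla f_i(w^{\sigma_i}),w-w^{\sigma_i}\rangle\Big].$$

Its constant term is used only in the analysis.

### B. The Profile of Two Schemes and Notations

Let $\eta_t>0$ be the step sizes. The **accumulated scheme** is

$$\psi_0=D_h(\cdot,w^0),\qquad \psi_{t+1}=\psi_t+\eta_t\ell_t,\qquad w^{t+1}=\arg\min\psi_{t+1}.\tag{3}$$

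The **proximal scheme**, studied in [12], [13], is

$$w^{t+1}=\arg\min_w\ \{\eta_t\ell_t(w)+D_h(w,w^t)\}.\tag{4}$$

For $r=0$, both are mirror descent with reused gradients:

$$\nabla h(w^{t+1})=\nabla h(w^t)-\eta_t\sum_i\nabla f_i(w^{\sigma_i(t)}).\tag{5}$$

With $h=\frac12\|\cdot\|^2$, this is PSURDG. The schemes also coincide when $r$ is the indicator of an affine subspace, as in entropic updates on a simplex.

**Definition 1.** The *test sequence* is

$$\pi_0=1,\qquad \pi_{t+1}=\pi_t-\eta_t\sum_iL_i\pi_{\sigma_i(t)}.\tag{6}$$

The steps are *admissible* if $\pi_t>0$ for all $t$.

The test sequence is iteration (5) for $h(w)=w^2/2$ and $f_i=L_ih$, started at $1$. Admissibility says that this run always stays on the same side of its minimizer.

| Notation | Definition |
|---|---|
| $S_t$ | $\sum_{s<t}\eta_s$ |
| $A_t$ | $(1-\pi_t)/L$ |
| $\psi_t^*$ | $\min\psi_t$ |
| $F^*$ | $\inf_XF$ |
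| $(\mathcal Dy)_t$ | $y_{t+1}-y_t+\eta_t\sum_iL_iy_{\sigma_i(t)}$, for a real sequence $y$ |

By definition, $\mathcal D\pi=0$, $A_0=0$ and $(\mathcal DA)_t=\eta_t$. For admissible steps, $\pi$ is strictly decreasing, so $\pi_{t+1}\le(1-L\eta_t)\pi_t$. Hence

$$L\eta_t<1,\qquad \pi_t\le e^{-LS_t},\qquad 0<A_{t+1}<1/L .\tag{7}$$

## IV. Accumulated Updates by Reusing Delayed Gradients

Throughout this section, Assumptions 1 and 2 hold and the iterates follow (3).

### A. The Definition of Asynchronous Error and Its Separation

**Definition 2.** The *asynchronous error* in round $t$ is the function

$$e_t(w)=F(w)-\ell_t(w)=\sum_iD_{f_i}(w,w^{\sigma_i(t)}),\qquad w\in X .$$

The gradient of this sum at $w^t$ is the error vector of [1]. The second equality depends on reuse. If an absent client were dropped from $\ell_t$, its whole loss would remain in $F-\ell_t$.

**Lemma 1 (Scalar Comparison).** Let the steps be admissible. If $(\mathcal Dy)_s\ge0$ for $0\le s\le t$, then $y_s/\pi_s$ is nondecreasing for $0\le s\le t+1$.

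*Proof.* Suppose the ratios are nondecreasing up to index $s\le t$, and let $R=y_s/\pi_s$. Then $y_{\sigma_i(s)}\le R\pi_{\sigma_i(s)}$, so

$$y_{s+1}\ge R\pi_s-\eta_s\sum_iL_iR\pi_{\sigma_i(s)}=R\pi_{s+1}.\qquad\blacksquare$$

Define numbers $k_t,m_t$ and functions $Q_t$ on $X$ by $k_0=0$ and

$$m_t=\psi_t^*-k_t,\qquad k_{t+1}=k_t+\eta_t\sum_iL_im_{\sigma_i(t)},$$

$$Q_t=\psi_t-k_t-A_tF=(\psi_t-\psi_t^*)+m_t-A_tF .$$

Thus $m_0=0$ and $Q_0=D_h(\cdot,w^0)$. The next lemma shows that $\psi_t-k_t$ is an upper model of $A_tF$.

**Lemma 2 (Error Separation).** Let the steps be admissible. Every iterate exists, is unique, lies in $\Omega$, and satisfies

$$\psi_t(w)-\psi_t^*\ge D_h(w,w^t),\qquad w\in X.\tag{8}$$

Equality holds if $r$ is zero or the indicator of an affine subspace. Moreover, for every $w\in X$, the sequence $Q_t(w)/\pi_t$ is nonnegative and nondecreasing.

*Proof.* The claims hold at $t=0$. Suppose they hold up to $t$. Then $\psi_{t+1}$ and $k_{t+1}$ are defined, and so is $Q_{t+1}=\psi_{t+1}-k_{t+1}-A_{t+1}F$. From $\ell_t=F-e_t$ and $(\mathcal DA)_t=\eta_t$ we obtain

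$$Q_{t+1}-Q_t=-\eta_te_t-\eta_t\sum_iL_i\,(m_{\sigma_i}-A_{\sigma_i}F).\tag{9}$$

Add $\eta_t\sum_iL_iQ_{\sigma_i}$ to both sides. By (8) and Assumption 2,

$$(\mathcal DQ(w))_t=\eta_t\sum_i\Big[L_i\big(\psi_{\sigma_i}(w)-\psi_{\sigma_i}^*\big)-D_{f_i}(w,w^{\sigma_i})\Big]\ge0 .$$

The same inequality holds in all earlier rounds. Lemma 1 gives monotonicity up to $t+1$, and in particular $Q_{t+1}\ge\pi_{t+1}D_h(\cdot,w^0)$. Therefore

$$\psi_{t+1}\ge k_{t+1}+A_{t+1}F^*+\pi_{t+1}D_h(\cdot,w^0)\quad\text{on }X.$$

The closed convex function $D_h(\cdot,w^0)$ has the unique minimizer $w^0$, so its level sets are bounded. Hence the closed function $\psi_{t+1}$ attains its minimum at some $w^{t+1}$.

Write $\psi_{t+1}=h+\chi$, where $\chi$ is $S_{t+1}r$ plus an affine function. The subdifferential sum rule applies because $w^0\in\Omega\cap\operatorname{dom}r$. It gives $w^{t+1}\in\Omega$ and $-\nabla h(w^{t+1})\in\partial\chi(w^{t+1})$. The subgradient inequality for $\chi$ is exactly (8), which also gives uniqueness. If $\chi$ is affine on an affine domain, that inequality is an equality on the domain. $\blacksquare$

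For $t\ge1$, put $v_t=m_t/A_t$. Since $Q_t(w^t)\ge0$,

$$F(w^t)\le v_t .\tag{10}$$

The definitions also give, for every constant $c$,

$$\big(\mathcal D(m-cA)\big)_t=\psi_{t+1}^*-\psi_t^*-c\,\eta_t .\tag{11}$$

Take $c=v_t$ and use $\psi_{t+1}^*\le\psi_{t+1}(w^t)=\psi_t^*+\eta_t\ell_t(w^t)$. For $t\ge1$ this yields

$$
\begin{aligned}
A_{t+1}(v_{t+1}-v_t)+\eta_t\sum_iL_i(m_{\sigma_i}-v_tA_{\sigma_i})
&=\psi_{t+1}^*-\psi_t^*-\eta_tv_t\\
&\le\eta_t\big(\ell_t(w^t)-v_t\big).
\end{aligned}\tag{12}
$$

Convexity of the losses has not been used so far.

### B. Convergence Analysis for Convex Losses

**Theorem 1 (The Synchronous Bound under Delays).** Let Assumptions 1–3 hold and let the steps be admissible. For every $T\ge1$ and $u\in X$,

$$F(w^T)-F(u)\le\frac{D_h(u,w^0)-D_h(u,w^T)}{S_T}.\tag{13}$$

*Proof.* We first show that $v_t$ is nonincreasing. Suppose $v_1\ge\dots\ge v_t$. Since $m_0=A_0=0$,

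$$m_s-v_tA_s\ge0\qquad(0\le s\le t).\tag{14}$$

Convexity and (10) give $\ell_t(w^t)\le F(w^t)\le v_t$. Thus (12) implies $v_{t+1}\le v_t$, which completes the induction.

Next, sum (11) over $t<T$ with $c=v_T$. The telescoping part vanishes, and (14) gives

$$\psi_T^*-S_Tv_T=\sum_{t<T}\eta_t\sum_iL_i\big(m_{\sigma_i(t)}-v_TA_{\sigma_i(t)}\big)\ge0 .$$

Finally, (8) and $\ell_t\le F$ give

$$S_Tv_T+D_h(u,w^T)\le\psi_T(u)\le D_h(u,w^0)+S_TF(u).\tag{15}$$

Together with (10), this proves (13). $\blacksquare$

The bound $D_h(u,w^0)/S_T$ cannot be improved for any delay sequence. To see this, let $f_i(w)=w/N$, let $r$ be the indicator of $[0,\infty)$, and take $w^0=1$, $u=0$ and $h(w)=(1+\epsilon)S_T|w|^p/p$. The bound is then at most $1+\epsilon$, while $F(w^T)=(\epsilon/(1+\epsilon))^{1/(p-1)}\to1$ as $p\to\infty$.

It remains to find admissible steps. For integer delay bounds $\bar\tau_i\ge0$, not all zero, define

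$$\eta^*=\max_{0<\beta<1}\ \frac{1-\beta}{\sum_iL_i\beta^{-\bar\tau_i}} .\tag{16}$$

The maximum exists because the ratio tends to zero at both ends. If all $\bar\tau_i$ equal $\tau$, then

$$\eta^*=\frac{\tau^\tau}{(\tau+1)^{\tau+1}L}\ge\frac1{e(\tau+1)L}.$$

**Lemma 3 (Admissible Steps).** Each of the following conditions implies admissibility.

(a) $\tau_i(t)\le\bar\tau_i$ and $\eta_t\le\eta^*$ for all $i,t$.

(b) For some $\rho>1$ and all $t$, $L\sum_{s=\sigma(t)}^t\eta_s\le(\ln\rho)/\rho$. In this case also $\pi_{\sigma_i(t)}\le\rho\pi_t$.

*Proof.* (a) Let $\beta$ attain (16). If $\pi_{s+1}\ge\beta\pi_s$ for all $s<t$, then $\pi_{\sigma_i}\le\beta^{-\bar\tau_i}\pi_t$. Now (6) gives $\pi_{t+1}\ge\beta\pi_t$.

(b) Put $a_t=\rho L\eta_t$ and suppose $\pi_{s+1}\ge e^{-a_s}\pi_s$ for all $s<t$. Then

$$\pi_{\sigma_i}\le\exp\Big(\sum_{s=\sigma(t)}^{t-1}a_s\Big)\pi_t\le\rho e^{-a_t}\pi_t .$$

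Hence $\pi_{t+1}\ge(1-a_te^{-a_t})\pi_t\ge e^{-a_t}\pi_t$, because $e^a\ge1+a$. $\blacksquare$

**Corollary 1 (Bounded and Unbounded Delays).** Let Assumptions 1–3 hold and let $u\in X$.

(a) If all delays are at most $\tau\ge1$, the constant step $\tau^\tau/((\tau+1)^{\tau+1}L)$ gives
$$F(w^T)-F(u)\le \frac{e(\tau+1)L\,D_h(u,w^0)}{T}.$$

(b) Suppose only that $\sigma(t)$ is nondecreasing and tends to infinity. Define epochs by $t_0=0$ and $t_{j+1}=1+\min\{t:\sigma(t)\ge t_j\}$. The online rule
$$\eta_t=\frac12\Big(\frac1{eL}-\sum_{s=\sigma(t)}^{t-1}\eta_s\Big)$$
gives $F(w^T)-F(u)\le2eL\,D_h(u,w^0)/j$ whenever $T\ge t_j$ and $j\ge1$.

*Proof.* Part (a) follows from Lemma 3(a) and Theorem 1. For (b), monotonicity of $\sigma$ and induction show that $\eta_t>0$ and

$$\frac1{2eL}\le\sum_{s=\sigma(t)}^t\eta_s<\frac1{eL}.$$

Lemma 3(b) applies with $\rho=e$. Each epoch contains a whole window $[\sigma(t),t]$, so $S_{t_j}\ge j/(2eL)$. $\blacksquare$

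**Theorem 2 (Linear Rates).** In the setting of Theorem 1, let $r$ be zero or the indicator of an affine subspace. Suppose the set $X^*$ of minimizers of $F$ on $X$ is nonempty.

(a) Suppose $D_{f_i}\ge\mu_iD_h$ with $0\le\mu_i\le L_i$, and put $\mu=\sum_i\mu_i$. For $w^*\in X^*$,

$$D_h(w^*,w^T)+A_T\big(F(w^T)-F^*\big)\le D_h(w^*,w^0)\prod_{t<T}(1-\mu\eta_t).$$

(b) Put $d(w)=\inf_{w^*\in X^*}D_h(w^*,w)$. Suppose the Bregman growth condition $F(w)-F^*\ge\nu d(w)$, as in [13], holds on $X\cap\Omega$ with $\nu>0$. Then

$$F(w^T)-F^*\le\frac{d(w^0)}{\eta_0}\prod_{t=1}^{T-1}\Big(1-\frac{\nu L}{\nu+L}\,\eta_t\Big).$$

*Proof.* Here (8) is an equality.

(a) Let $E_t=Q_t(w^*)=D_h(w^*,w^t)+(m_t-A_tF^*)$. Both terms are nonnegative. By (9) and $\mu_i\le L_i$,

$$E_{t+1}\le E_t-\eta_t\sum_i\mu_iE_{\sigma_i}.$$

So $E_t$ is nonincreasing. Then $E_{\sigma_i}\ge E_t$, which gives $E_{t+1}\le(1-\mu\eta_t)E_t$. Now apply (10).

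(b) For $t\ge1$, let $\Delta_t=v_t-F^*$. By (7), (14) and the equality in (12),

$$\psi_{t+1}^*-\psi_t^*\ge\eta_tv_t-(\Delta_t-\Delta_{t+1})/L .$$

For $w^*\in X^*$, it follows that

$$
\begin{aligned}
D_h(w^*,w^{t+1})-D_h(w^*,w^t)&=\eta_t\ell_t(w^*)-(\psi_{t+1}^*-\psi_t^*)\\
&\le-\eta_t\Delta_t+(\Delta_t-\Delta_{t+1})/L .
\end{aligned}
$$

Hence $V_t=d(w^t)+\Delta_t/L$ satisfies $V_{t+1}\le V_t-\eta_t\Delta_t$. The growth condition and (10) give $V_t\le(1/\nu+1/L)\Delta_t$, which yields the stated factor. Finally, (15) with $T=1$ and $L\eta_0<1$ gives $V_1\le d(w^0)/(L\eta_0)$, and $F(w^T)-F^*\le LV_T$. $\blacksquare$

### C. Convergence Analysis for Nonconvex Losses

For $r=0$, we measure stationarity at $w\in\Omega$ by

$$\mathcal G(w)=\sup_{u\in\operatorname{dom}h}\ \{\langle\nabla F(w),u-w\rangle-3LD_h(u,w)\}.$$

This function is nonnegative and lower semicontinuous, and it vanishes exactly when $\nabla F(w)=0$. For the Euclidean kernel it equals $\|\nabla F(w)\|^2/(6L)$.

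**Theorem 3 (Nonconvex Losses).** Let Assumption 1 hold with $r=0$, and let $|D_{f_i}|\le L_iD_h$. Suppose $L\sum_{s=\sigma(t)}^t\eta_s\le1/4$ for all $t$. Then $F(w^t)\le F(w^0)$ for all $t$, and

$$\sum_{t:\,S_t\ge1/L}\eta_t\,\mathcal G(w^t)\le\frac{2\,(F(w^0)-F^*)}{L}.$$

In particular, if $\inf_t\eta_t>0$, every limit point in $\Omega$ is stationary.

*Proof.* Lemma 3(b) applies with $\rho=3/2$, because $(\ln\rho)/\rho>1/4$. For $t\ge1$, put $G_t=v_t-F(w^t)\ge0$.

Suppose $v_1\ge\dots\ge v_t$, so that (14) holds. For $s\le t$, Lemma 2 at the point $w^t$ gives

$$D_h(w^t,w^s)+A_sG_t\le Q_s(w^t)\le\frac{\pi_s}{\pi_t}Q_t(w^t)=\frac{\pi_s}{\pi_t}A_tG_t .$$

Substituting $A=(1-\pi)/L$ turns this into

$$L\,D_h(w^t,w^s)\le\Big(\frac{\pi_s}{\pi_t}-1\Big)G_t .$$

Taking $s=\sigma_i(t)$ shows that $-e_t(w^t)\le G_t/2$. Therefore $\ell_t(w^t)\le v_t-G_t/2$. By (12), (14) and (7),

$$v_{t+1}\le v_t-\tfrac12L\eta_tG_t .$$

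This continues the induction. Since $v_1=\psi_1^*/\eta_0\le F(w^0)$, we obtain $F(w^t)\le F(w^0)$ and
$$\sum_{t\ge1}\eta_tG_t\le2(F(w^0)-F^*)/L.$$

If $S_t\ge1/L$, then $1/A_t\le2L$ by (7). The inequality $Q_t(u)\ge0$ then gives $F(u)\le v_t+2LD_h(u,w^t)$. On the other hand,
$$F(u)\ge F(w^t)+\langle\nabla F(w^t),u-w^t\rangle-LD_h(u,w^t).$$
Combining the two and maximizing over $u$ gives $\mathcal G(w^t)\le G_t$. $\blacksquare$

## V. The Limits of Reusing Delayed Gradients

### A. The Exact Step-Size Threshold

The periodic examples below use a constant step $\eta$ and losses $f_i=L_if$, where $f$ and $h-f$ are smooth and strongly convex on $\mathbb R^2$. Assumptions 1–3 then hold. Put $\alpha=\eta L$, and for a sequence $g$ write $\bar g_t=\sum_i(L_i/L)\,g_{\sigma_i(t)}$.

The next lemma reduces the construction to the first coordinate. The second coordinate serves as a clock.

**Lemma 4 (Planar Realization).** Let $K\ge3$, and fix delays for $0\le t<K$ with $\sigma_i(t)\ge1$ whenever $t\ge1$. Let real numbers $\theta_t,g_t$ satisfy

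$$g_0>g_t,\qquad\theta_0-g_0>\theta_t-g_t\qquad(0<t<K).\tag{17}$$

For small $\epsilon>0$, put $w^0=w^K=(1,0)$ and $w^t=(0,\epsilon t)$ for $0<t<K$. There are functions $f,h$, with $f$ and $h-f$ strongly convex and $C^\infty$, such that for $0\le t<K$:

1. $\partial_1h(w^t)=\theta_t$ and $\partial_1f(w^t)=g_t$;
2. the second coordinate of (5) holds;
3. $\partial_2f(w^t)\ne0$.

*Proof.* Let $\delta=\min\{\alpha,1\}/(4K)$ and $b_t=-1+\delta t$ for $0<t<K$. Put $b_0=-\sum_{t=1}^{K-1}\bar b_t>0$. The right side does not involve $b_0$, by the condition on the delays.

Define $\vartheta_0=0$ and $\vartheta_{t+1}=\vartheta_t-\alpha\bar b_t$. Since $\bar b_0=b_0$, we have $\vartheta_K=\vartheta_0$. For $t\ge1$, the increments of $\vartheta$ are at least $\alpha/2>\delta$. Thus both $b_t$ and $\vartheta_t-b_t$ are strictly increasing on $1\le t<K$.

It suffices to realize

$$\nabla f(w^t)=(g_t,b_t),\qquad\nabla(h-f)(w^t)=(\theta_t-g_t,\ \vartheta_t-b_t).$$

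Each of these two lists has the form $p_t=(a_t,c_t)$, with $a_0>\max_{t\ge1}a_t$ and $c_1<\dots<c_{K-1}$. For such a list, choose values

$$z_0\in\big(\max_{t\ge1}a_t,\ a_0\big),\qquad z_1=0,\qquad z_{t+1}=z_t+\epsilon\,\frac{c_t+c_{t+1}}2\quad(1\le t\le K-2).$$

We claim that

$$z_j>z_k+\langle p_k,w^j-w^k\rangle\qquad(j\ne k,\ 0\le j,k<K).\tag{18}$$

For $j,k\ge1$, this follows from the strict increase of $c_t$. For $j=0$ it reads $z_0>a_k+O(\epsilon)$, and for $k=0$ it reads $a_0>z_0+O(\epsilon)$. Both hold for small $\epsilon$, and we fix one $\epsilon$ that works for both lists.

By (18), for small $\zeta>0$ the strongly convex function

$$w\mapsto\max_k\Big\{z_k+\langle p_k,w-w^k\rangle+\frac\zeta2\|w-w^k\|^2\Big\}$$

equals its $k$th quadratic near $w^k$. Convolve it with a smooth, radially symmetric probability density of sufficiently small support. The result is $C^\infty$ and strongly convex, and its gradient at $w^k$ is $p_k$. $\blacksquare$

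**The descent phase.** Both periodic examples begin in the same way. Given $\omega>0$, choose an integer $M\ge2$ so large that

$$\gamma=\frac{1+\omega}{\alpha(M+\alpha)}\quad\text{satisfies}\quad(1+\alpha)\gamma<\omega .$$

Use no delays in rounds $0,\dots,M$, and set

$$\theta_0=\omega,\qquad g_0=(1+\alpha)\gamma,\qquad g_t=\gamma\ \ (0<t<M),\qquad\theta_{t+1}=\theta_t-\alpha g_t\ \ (t<M).$$

Then $\theta_M=-1$. For $0<t<M$, condition (17) holds because $\gamma<g_0$ and

$$\theta_t-g_t\le\omega-\alpha g_0-\gamma=\omega-g_0-\alpha^2\gamma .$$

Since $g_0>0$ and $\theta_0-g_0>0$, condition (17) also holds at any later index with

$$\theta_t\le g_t\le0 .\tag{19}$$

**Theorem 4 (Sharpness).** Fix $L_1,\dots,L_N>0$ and let $r=0$.

(a) Fix any steps and delays for which $\pi_T<0$. Among one-dimensional problems satisfying Assumptions 1–3 with $D_h(w^*,w^0)=1/2$, the gap $F(w^T)-F^*$ is unbounded.

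(b) Fix delay bounds $\bar\tau_i$, not all zero, and a constant step $\eta>\eta^*$. There is a planar problem satisfying Assumptions 1–3, with $h$ and all $f_i$ strongly convex and $C^\infty$, and there are delays $\tau_i(t)\le\bar\tau_i$, such that iteration (5) is periodic and no iterate is a minimizer.

*Proof.* (a) Let $h(w)=w^2/2$ for $w\ge0$ and $h(w)=\epsilon w^2/2$ for $w<0$. Take $f_i=L_ih$ and $w^0=1$. Then $w^*=0$ and $h'(w^t)=\pi_t$. Hence $F(w^T)-F^*=L\pi_T^2/(2\epsilon)$, which is unbounded as $\epsilon\to0$.

(b) For $\kappa\in(\eta^*/\eta,1)$, define

$$y_0=1,\qquad y_{j+1}=y_j-\kappa\eta\sum_iL_i\,y_{\max\{j-\bar\tau_i,0\}} .$$

Each $y_j$ is a polynomial in $\kappa$ with constant term $1$. We may therefore choose $\kappa$ so that no $y_j$ vanishes.

Suppose that all $y_j$ are positive. Then $y$ decreases, and $\beta=\limsup_j y_{j+1}/y_j$ satisfies $0\le\beta\le1-\kappa\alpha<1$. For any $\beta'>\beta$ and all large $j$, we have $y_{j-\bar\tau_i}\ge(\beta')^{-\bar\tau_i}y_j$. The recursion gives

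$$1-\beta\ge\kappa\eta\sum_iL_i(\beta')^{-\bar\tau_i}.$$

Let $\beta'\downarrow\beta$. The case $\beta=0$ is impossible because some $\bar\tau_i\ge1$. The case $\beta>0$ gives $\kappa\eta\le\eta^*$, a contradiction.

So there is a first index $J$ with $y_J<0$. Run the descent phase with $\omega=-y_J$, and put $K=M+J$. For $0\le j<J$, set

$$\theta_{M+j}=-y_j,\qquad g_{M+j}=-\kappa y_j,\qquad\sigma_i(M+j)=M+\max\{j-\bar\tau_i,0\}.$$

These values satisfy (19). They also satisfy $\theta_{t+1}=\theta_t-\alpha\bar g_t$ for all $t<K$, with $\theta_K=-y_J=\theta_0$.

By Lemma 4, both coordinates of (5) hold along $w^0,\dots,w^K=w^0$. Round $0$ uses only fresh gradients, so repeating the delays with period $K$ repeats the orbit. No iterate is a minimizer, because $\partial_2f(w^t)\ne0$. $\blacksquare$

Theorem 1, Lemma 3(a) and Theorem 4(b) answer the question of Section I. **A constant step guarantees $F(w^t)\to F^*$ for all relatively smooth convex problems and all delays $\tau_i(t)\le\bar\tau_i$ if and only if $\eta\le\eta^*$.** For delay one, the threshold is $1/(4L)$. By comparison, the scalar quadratic with constant delay one is stable for all $\eta<1/L$ [22]. The threshold for general kernels is the step at which that quadratic begins to overshoot.

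### B. The Performance Comparison Between the Two Schemes

Theorem 1 allows any convex regularizer in the accumulated scheme. The proximal scheme has no such guarantee.

**Theorem 5 (Failure of the Proximal Scheme).** Let $r$ be the indicator of the half-plane $\{w\in\mathbb R^2:w_1\ge0\}$, and fix $L_1,\dots,L_N>0$. For every $\eta>0$, there are strongly convex $C^\infty$ functions $h,f_i$ satisfying Assumptions 1–3, and delays at most one, such that (4) is periodic and no iterate is a minimizer. Only one round in each period uses delayed gradients.

*Proof.* Let $\kappa=1/(1+\alpha)$, and run the descent phase with $\omega=\alpha\kappa<1$. Put $K=M+2$ and

$$g_M=-\kappa,\qquad\theta_{M+1}=g_{M+1}=0,\qquad\sigma_i(M+1)=M .$$

Since $\theta_M=-1$, condition (19) holds at $M$ and $M+1$. Apply Lemma 4. All of its points are feasible.

The point $w^{t+1}$ solves (4) exactly when

$$\xi_t=\nabla h(w^t)-\eta\sum_i\nabla f_i(w^{\sigma_i(t)})-\nabla h(w^{t+1})$$

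lies in the normal cone of the half-plane at $w^{t+1}$. The second coordinate of $\xi_t$ is always zero, by Lemma 4. There are three cases for the first coordinate.

- For $t<M$, it is zero by construction.
- For $t=M$, it equals $-1+\alpha\kappa<0$. The point $w^{M+1}$ lies on the boundary, where the normal cone is $\{(s,0):s\le0\}$.
- For $t=M+1$, it equals $0+\alpha\kappa-\omega=0$.

Thus (4) returns to $w^0$ after $K$ rounds, and the orbit repeats. Both vertical directions are feasible at every iterate and $\partial_2f(w^t)\ne0$, so no iterate is a minimizer. $\blacksquare$

The kernel in this example depends on $\eta$, so the theorem is consistent with the kernel-dependent step sizes of [12], [13]. It shows that this dependence is necessary for the proximal scheme. On the same problem, the accumulated scheme converges for every step $\eta\le1/(4L)$.

## VI. An Application to Poisson Regression

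Suppose client $i$ holds counts $b_j>0$ and nonzero vectors $a_j\ge0$ for $j$ in a nonempty index set $J_i$. Let

$$f_i(w)=\sum_{j\in J_i}\big(\langle a_j,w\rangle-b_j\log\langle a_j,w\rangle\big),\qquad h(w)=-\sum_k\log w_k .$$

The function $L_ih-f_i$ is convex on the positive orthant for $L_i=\sum_{j\in J_i}b_j$ [3]. Iteration (5) becomes

$$\frac1{w_k^{t+1}}=\frac1{w_k^t}+\eta_t\sum_i\partial_kf_i(w^{\sigma_i(t)}).$$

This kernel violates (2). With stale gradients, it is not even evident that the right side stays positive. Lemma 2 shows that it does for all admissible steps. If the delays are at most $\tau$, Corollary 1(a) gives, for every positive vector $u$,

$$F(w^T)-F(u)\le\frac{e(\tau+1)\sum_jb_j}{T}\sum_k\Big(\frac{u_k}{w_k^0}-\log\frac{u_k}{w_k^0}-1\Big).$$

The bound does not depend on how the data are divided among the clients.

## VII. Conclusion

Relative smoothness alone suffices for mirror descent with reused gradients. As long as one scalar test sequence stays positive, the last iterate satisfies the synchronous bound for every Legendre kernel. For bounded delays, the exact threshold for constant steps is (16). A convex regularizer preserves the bound when it is accumulated, while the proximal scheme has no safe step independent of the kernel.

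Three questions are not settled here. The linear rates cover only affine constraints. The constant $1/4$ in Theorem 3 is not claimed to be sharp. Finally, our delays are attached to the summands of the objective, so the results do not cover separate delays for each coordinate block, as in [14], [15].
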